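# Limits of Fast Adaptation in Safe Feedback Motion Planning: A Lower Bound for $\mathcal L_1$-Adaptive Control with Min-Norm Contraction Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The central guarantee of $\mathcal L_1$-adaptive control is that the closed loop approaches a non-adaptive reference system, uniformly in time, as the adaptation rate $\Gamma$ grows. Lakshmanan, Gahlawat and Hovakimyan state this guarantee for a controller built on the min-norm feedback of a control contraction metric. We show that it is false in general and determine what replaces it.

We study a smooth underactuated plant regulated at an equilibrium with controllable linearization, under a strict contraction condition and matched uncertainties that depend on state and time. The filter bandwidth $\omega$ is large, and $\Gamma$ is large in terms of $\omega$. The outcome is governed by the Lyapunov exponent $\chi$ of a switched linear system. If $\chi<0$, the guarantee holds. If $\chi>0$, the worst-case distance to the reference system has exact order $1/\omega$, however large $\Gamma$ is, and the time needed to reach that distance has exact order $\log\Gamma$. A single uncertainty produces this distance for all such tunings. We prove that $\chi>0$, for every such metric, whenever the linearized plant is not Lyapunov stable. The case $\chi=0$ is left open. The safe tube around the desired trajectory is not contradicted.

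## 1 Introduction

A motion planner works with a nominal model, and a tracking controller must make up for what that model leaves out. Control contraction metrics (CCMs) give a constructive design for such controllers [2]. The Riemannian energy between the state and the plan is a control Lyapunov function, which is commonly turned into a feedback by the pointwise min-norm law [3], [4]. This law applies the smallest input that makes the energy decay at a prescribed rate. Where the energy already decays fast enough, it applies none.

$\mathcal L_1$-adaptive control compensates for the uncertainty by passing a fast estimate of it through a low-pass filter [5], [6]. Its analysis compares the closed loop with a *reference system*, in which the true uncertainty replaces the estimate. The two are shown to stay within $O(\Gamma^{-1/2})$ of each other for all time, which makes the transient predictable. Nonlinear reference systems are treated in [7] under assumed stability properties. Lakshmanan, Gahlawat and Hovakimyan [1] replace those assumptions by a CCM and its min-norm feedback. They state the $O(\Gamma^{-1/2})$ bound in [1, Lemma 5.2] and derive safe tubes from it. The same controller underlies the learning framework of [8], while [9] moves the estimate into the constraint of the min-norm program.

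Less is known about the limits of such bounds. The critique in [10] concerns the need for adaptation in linear plants. Sharpness of an inverse square-root rate is shown for a related adaptive scheme in [11], where the error still vanishes as the gain grows. For optimization-based feedback, [12] gives sufficient conditions for exponential stability of an equilibrium. Examples in [13] show that exponential stability does not imply entrainment to inputs. We are not aware of an earlier lower bound on the distance between the controller of [1] and its reference system.

In this paper we determine that distance when the plan is an equilibrium of a smooth underactuated plant, the linearization is controllable, and the CCM inequality is strict. We associate an exponent $\chi$ with the Jacobians of the min-norm closed loop. For large $\omega$, and $\Gamma$ large in terms of $\omega$, we prove the following.

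- If $\chi<0$, the distance is $O(\omega/\sqrt\Gamma)$, the order claimed in [1].
- If $\chi>0$, its worst case is $\Theta(1/\omega)$ and is reached in time $\Theta(\log\Gamma)$. Closer agreement over a mission of length $T$ requires $\Gamma$ to be exponential in $T$.
- If the linearized plant is not Lyapunov stable, then $\chi>0$ for every such metric. This covers the double integrator, a hovering planar quadrotor, and the plant in the motion planning example of [1].

Two earlier ideas enter the proof. The link between incremental stability under arbitrary inputs and a linear differential inclusion appears, for Lur'e systems, in [14]. Irreducibility and adapted norms are classical tools for such inclusions [15]. Our contributions are to show that the min-norm Jacobians are irreducible, and to make the adaptive loop separate from its reference. The latter takes care. The two systems start from the same state, the uncertainty is rate limited, and the estimation error that separates them keeps acting and could cancel its own effect.

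Section 2 sets up the problem. Sections 3 and 4 describe the two parts of the controller. Section 5 states the results and Section 6 gives examples. The proofs are in the appendix.

### Notation

We write $|\cdot|$ for the Euclidean and induced norms, $a_+=\max(a,0)$, and $B^\dagger=(B^\top B)^{-1}B^\top$. Positive constants $c,C$ may change from line to line. They depend on the plant, the metric, the uncertainty bounds and the fixed controller data, but not on $\omega$, $\Gamma$, time or the particular uncertainty. Additional dependence is shown by a subscript, as in $C_\omega$.

## 2 Problem Statement

Consider
$$\dot x=f(x)+B(x)\big(u+h(t,x)\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
The desired trajectory is an equilibrium. After translating the state and absorbing the constant desired input into $f$, we have $x^\star\equiv0$, $u^\star\equiv0$ and $f(0)=0$. Put $A=Df(0)$ and $B_0=B(0)$.

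**Assumption 2.1.** The functions $f$ and $B$ are smooth near the origin, $1\le m<n$, the matrix $B_0$ has full column rank, and $(A,B_0)$ is controllable.

**Definition 2.1.** Fix any three positive numbers $\Delta_h,\Delta_{h_t},\Delta_{h_x}$. An uncertainty $h$ is *admissible* if it is continuously differentiable and
$$|h|\le\Delta_h,\qquad |\partial_th|\le\Delta_{h_t},\qquad|\partial_xh|\le\Delta_{h_x}. \tag{2}$$

These are the bounds of [1, Assumption 2.4]. The plant starts on the plan, the state is measured exactly, and there is no delay. We ask how far an admissible uncertainty can drive the closed loop from its reference system.

## 3 Preliminaries on the Min-Norm Feedback

Let $M$ be a smooth Riemannian metric and let $\lambda>0$. Define
$$M_0=M(0),\qquad N=B_0^\top M_0,\qquad F=\tfrac12(M_0A+A^\top M_0)+\lambda M_0 .$$

**Assumption 3.1.** If $v\ne0$ and $Nv=0$, then $v^\top Fv<0$.

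This is the CCM inequality of [2] at the equilibrium, in strict form. Any CCM with a rate larger than $\lambda$ satisfies it.

Let $V(x)$ be half the Riemannian energy between $0$ and $x$. Near the origin, $V$ is smooth and $V=\frac12x^\top M_0x+O(|x|^3)$. Put $a=\nabla V^\top f+2\lambda V$ and $b=B^\top\nabla V$. The program [1, (25)] minimizes $|k|^2$ subject to $a+b^\top k\le0$. Its solution is
$$k(x)=-\frac{a(x)_+}{|b(x)|^2}\,b(x), \tag{3}$$
with $k=0$ wherever $a\le0$. The nominal closed-loop field $g=f+Bk$ satisfies
$$\nabla V^\top g\le-2\lambda V. \tag{4}$$

The leading part of $k$ at the origin is homogeneous of degree one, but in general it is not linear:
$$k_0(\xi)=-\frac{(\xi^\top F\xi)_+}{|N\xi|^2}\,N\xi. \tag{5}$$
On the open set $\mathcal D=\{\xi:\xi^\top F\xi\ne0\}$, which has full measure, define
$$J(\xi)=A+B_0Dk_0(\xi),\qquad \mathcal J=\{J(\xi):\xi\in\mathcal D\}.$$
The set $\mathcal J$ is bounded by Lemma A.1. Since $m<n$, Assumption 3.1 gives an open cone on which $k_0=0$. Hence $A\in\mathcal J$.

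**Definition 3.1.** Let $\mathcal S$ be the collection of products $\Phi=e^{t_pJ_p}\cdots e^{t_1J_1}$ with $J_i\in\mathcal J$ and $t_i\ge0$. The duration of such a product is $\tau(\Phi)=\sum t_i$. The *incremental exponent* is
$$\chi=\inf\Big\{\beta\in\mathbb R:\ \sup_{\Phi\in\mathcal S}e^{-\beta\tau(\Phi)}|\Phi|<\infty\Big\}. \tag{6}$$

The exponent depends only on $A,B_0,M_0$ and $\lambda$. Assumptions 2.1 and 3.1 are in force from here on.

**Lemma 3.1.** *We have $\chi>0$ if and only if $\mathcal S$ is unbounded. In that case there is a finite set $\mathcal P\subset\mathcal S$ with $\max_{\Phi\in\mathcal P}|\Phi v|\ge8|v|$ for all $v$. In particular, $\chi>0$ whenever $\sup_{t\ge0}|e^{At}|=\infty$.*

## 4 The $\mathcal L_1$-Adaptive Controller

Let $\mathcal C$ be the filter $\omega/(s+\omega)$ with zero initial state. Let $A_m$ be Hurwitz and let $A_m^\top P+PA_m=-Q$ with $P,Q\succ0$. In terms of the prediction error $\tilde x$ and the estimate $\hat\sigma$, the controller of [1, Section 4] is
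$$
\begin{aligned}
u&=k(x)-\mathcal C\hat\sigma,\\
\dot{\tilde x}&=A_m\tilde x+B(x)\big(\hat\sigma-h(t,x)\big),\\
\dot{\hat\sigma}&=\Gamma\operatorname{Proj}\big(\hat\sigma,-B(x)^\top P\tilde x\big).
\end{aligned}\tag{7}
$$
We take $\omega,\Gamma\ge1$, and $x$, $\tilde x$ and $\hat\sigma$ start from zero.

We use only the standard properties of the projection [16]. It keeps $\hat\sigma$ in a fixed bounded set, and $\operatorname{Proj}(\hat\sigma,y)=y$ when $|\hat\sigma|<\Delta_h$. Moreover,
$$|\operatorname{Proj}(\hat\sigma,y)|\le|y|,\qquad(\hat\sigma-\sigma)^\top\big(\operatorname{Proj}(\hat\sigma,y)-y\big)\le0\quad\text{for }|\sigma|\le\Delta_h. \tag{8}$$

Write $\sigma(t)=h(t,x(t))$, $\tilde\sigma=\hat\sigma-\sigma$, $\tilde\eta=\mathcal C\tilde\sigma$ and $w=\sigma-\mathcal C\sigma$. Then
$$\dot x=g(x)+B(x)(w-\tilde\eta),\qquad \sigma(t)=w(t)+\omega\int_0^tw. \tag{9}$$

## 5 Performance Analysis

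The reference system [1, (33)] is
$$\dot x_r=g(x_r)+B(x_r)w_r,\qquad w_r=\sigma_r-\mathcal C\sigma_r,\qquad\sigma_r(t)=h(t,x_r(t)), \tag{10}$$
with $x_r(0)=0$. For $T\in(0,\infty]$, define the worst-case gap
$$\mathcal G(\omega,\Gamma,T)=\sup_{h\text{ admissible}}\ \sup_{0\le t\le T}|x(t)-x_r(t)| .$$

The first lemma shows that both trajectories stay near the plan.

**Lemma 5.1.** *If $\omega$ is sufficiently large and $\Gamma\ge\omega^4$, then $|x(t)|,|x_r(t)|\le C/\omega$ for all admissible $h$ and all $t\ge0$.*

The second limits how quickly they can separate.

**Lemma 5.2.** *Let $\beta>\chi$ and $\beta\ge0$. If $\omega$ is sufficiently large in terms of $\beta$, and $\Gamma\ge\omega^4$, then for all admissible $h$ and all $t\ge0$,*
$$|x(t)-x_r(t)|\le C_\beta\,\omega\,\Gamma^{-1/2}e^{\beta t}.$$

The third is the lower bound.

**Lemma 5.3.** *Suppose $\chi>0$. There are $c,C>0$ with the following property. For every $\omega\ge1$, and every $\Gamma$ sufficiently large in terms of $\omega$, some admissible $h$ gives*
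$$|x(T)-x_r(T)|>c/\omega\qquad\text{at a time }T\le C\log\Gamma .$$
*This $h$ vanishes for $t$ outside a compact subset of $(0,\infty)$, and $|\hat\sigma|<\Delta_h$ on $[0,T]$.*

Together they lead to the main result.

**Theorem 5.1.** *Let Assumptions 2.1 and 3.1 hold. There are $c,C,\omega_0>0$ and a function $\Gamma_0(\omega)\ge\omega^4$ such that the following statements hold on the set of tunings*
$$\Pi=\{(\omega,\Gamma):\omega\ge\omega_0,\ \Gamma\ge\Gamma_0(\omega)\}.$$

*(i) If $\chi<0$, then $\mathcal G(\omega,\Gamma,\infty)\le C\omega/\sqrt\Gamma$.*

*(ii) If $\chi>0$, then*
$$
\begin{aligned}
\mathcal G(\omega,\Gamma,T)&\le\Gamma^{-1/4}&&\text{for }T\le c\log\Gamma,\\
c/\omega\le\mathcal G(\omega,\Gamma,T)&\le C/\omega&&\text{for }C\log\Gamma\le T\le\infty .
\end{aligned}
$$

*(iii) If $\chi>0$, there is a single admissible $h$ such that, for every $(\omega,\Gamma)\in\Pi$,*
$$\limsup_{t\to\infty}|x(t)-x_r(t)|\ge c/\omega .$$

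*Statements (ii) and (iii) apply whenever $\dot\xi=A\xi$ is not Lyapunov stable.*

### Discussion

The theorem contradicts [1, Lemma 5.2]. Take a plant with a CCM for which $\chi>0$, such as those in Section 6.2. In the notation of [1], fix a small $\epsilon$. Choose $\omega$ so large that $C/\omega\le\epsilon$ and that conditions (32a) and (32b) there hold for all $\rho_a\le\epsilon$. Put $\rho_a=c/\omega$, and choose $\Gamma\ge\Gamma_0(\omega)$ satisfying (32c). All hypotheses of that lemma now hold, but by Lemma 5.3 the gap exceeds $\rho_a$.

The step that fails in [1] is the use of the energy decrease for the pair $(x_r,x)$. The min-norm program enforces it only for the pairs $(x^\star,x)$ and $(x^\star,x_r)$.

No other choice of reference trajectory restores uniform convergence. Fix $\omega\ge\omega_0$ and the uncertainty in (iii). By (ii), $x\to x_r$ on bounded intervals as $\Gamma\to\infty$, so $x_r$ is the only possible uniform limit. Statement (iii) excludes it.

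Statement (ii) also gives the price of a finite-horizon guarantee. Let $0<\rho_a<c/\omega$. Within $\Pi$, keeping the gap below $\rho_a$ up to time $T$ requires $\Gamma>e^{T/C}$, while $\Gamma>\max(e^{T/c},\rho_a^{-4})$ is sufficient.

The uniform safe tube of [1, Theorem 5.1] does not need the false lemma. Consider an arbitrary plan, use the notation of [1], and grant its auxiliary Lemmas A.1, A.4, A.6 and A.7. While $|x-x^\star|\le\rho$, the energy of the pair $(x^\star,x)$ satisfies
$$\dot{\mathcal E}\le-2\lambda\mathcal E+2\rho\overline\alpha\Delta_B(|w|+|\tilde\eta|).$$
For the first-order filter, $\Delta_{\dot x}=\Delta_{\dot x_r}$. Integration and conditions (32) of [1] therefore give
$$|x-x^\star|^2\le\frac{\mathcal E(x_0^\star,x_0)}{\underline\alpha}+\zeta_1(\omega)+\frac{\rho\Delta_\theta}{\underline\alpha\sqrt\Gamma}<\rho_r^2+\rho\rho_a\le\rho^2 ,$$
so the state cannot reach the boundary of the tube.

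Finally, in our setting the guarantee is recovered by giving up the min-norm law. By Finsler's lemma, $F-\gamma N^\top N\prec0$ for large $\gamma$. The smooth feedback $k=-\gamma b$ then satisfies (4) near the origin. The proofs of Lemmas 5.1 and 5.2 apply to it with $\mathcal J=\{A-\gamma B_0N\}$ and $\chi\le-\lambda$, which gives the bound in (i).

## 6 Examples

The construction behind Lemma 5.3 makes no attempt to optimize $c$. We first give a hand computation that shows the mechanism with explicit constants, and then apply the theorem.

### 6.1 A Ramp Uncertainty

Take the linear plant
$$A=\begin{bmatrix}-2&2\\-12&8\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad M=I,\quad\lambda=1,\quad\text{so that}\quad F=\begin{bmatrix}-1&-5\\-5&9\end{bmatrix}.$$
Let $A_m=-I$ and $P=I$. For $\xi=(1,1)^\top$ we have $\xi^\top F\xi=-2$, $|F\xi|=\sqrt{52}$ and $|F|=4+\sqrt{50}$. Hence the quadratic form is negative on the ball of radius $1/8$ about $\xi$.

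Fix $\omega$, and put $\varrho=1/(\omega\log\Gamma)$ and $h(t)=4\varrho(1+\omega t)$. In this example only, take $x(0)=x_r(0)=\varrho\xi$ and $\hat\sigma(0)=h(0)$, as [1] permits. Then $w_r\equiv4\varrho$ and $x_r\equiv\varrho\xi$.

Without projection, $|\tilde\sigma(t)|,|\tilde\eta(t)|\le4\varrho\omega t$ by the energy estimate in Lemma A.3. The Laplace transform of $\tilde\eta$ is
$$-\frac{4\varrho\omega^2(s+1)}{s(s+\omega)(s^2+s+\Gamma)} .$$
While $\delta=x-x_r$ satisfies $|\delta|\le\varrho/8$, the min-norm feedback is off and $\dot\delta=A\delta-B\tilde\eta$. The vector $\ell=(-2,1)^\top$ satisfies $\ell^\top A=4\ell^\top$ and $\ell^\top B=1$. Evaluating the transform at $s=4$ and bounding the tail of the integral gives
$$\ell^\top\delta(t)=-\int_0^te^{4(t-\tau)}\tilde\eta(\tau)\,d\tau\ \ge\ \varrho\left[\frac{5\omega^2e^{4t}}{(\omega+4)(\Gamma+20)}-\omega\Big(t+\frac14\Big)\right].$$

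At $t=\frac12\log\Gamma$ the bracket tends to infinity with $\Gamma$. So for large $\Gamma$ the gap reaches $1/(8\omega\log\Gamma)$ before that time. Until then $|h|\le3$, $|\dot h|\le1$ and $|\hat\sigma|\le5$. With $\Delta_h=6$ and $\Delta_{h_t}=1$ the projection is thus inactive, and the ramp can be leveled off afterwards. This already rules out an $O(\Gamma^{-1/2})$ bound in the setting of [1].

### 6.2 Plants Used in Motion Planning

The plant of [1, Section 6.2] has
$$A=\begin{bmatrix}-1&2\\-3&4\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\-2\end{bmatrix},\qquad M^{-1}=\begin{bmatrix}4.26&-0.93\\-0.93&3.77\end{bmatrix}.$$
The pair is controllable, and $A$ has eigenvalues $1$ and $2$. The kernel of $N$ is spanned by $v=M^{-1}(4,1)^\top$, for which $v^\top Fv=-112.17+64.49\lambda$. Theorem 5.1(ii) and (iii) therefore apply to regulation at the origin for every $0<\lambda\le1.739$. The rate $1.74$ printed in [1] is the limiting rate after rounding.

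For the double integrator, and for the drag-free planar quadrotor at hover, the linearization is controllable and $A$ is nonzero and nilpotent. Hence $\chi>0$ for every metric satisfying Assumption 3.1, although $A$ has no eigenvalue with positive real part.

Both signs of $\chi$ occur for stable plants. Start from the double integrator with a constant metric and exponent $\chi_0>0$. Replacing $(A,\lambda)$ by $(A-\gamma I,\lambda+\gamma)$ leaves $F$ and $k_0$ unchanged and gives $\chi=\chi_0-\gamma$. The new plant is exponentially stable for every $\gamma>0$. The guarantee fails for $\gamma<\chi_0$ and holds for $\gamma>\chi_0$.

## 7 Conclusion and Future Work

At an equilibrium satisfying our assumptions, the sign of a nonzero incremental exponent decides whether fast adaptation makes the min-norm architecture follow its reference system. When the exponent is positive, the worst-case gap has order $1/\omega$, and increasing $\Gamma$ postpones it only logarithmically. The case $\chi=0$, the best constants, and a corresponding criterion for moving plans remain open.

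# Appendix

## A Technical Results

Throughout, $r_0>0$ is small enough that on $|x|\le r_0$ the functions $V$ and $B^\dagger$ are smooth, $c|x|^2\le V\le C|x|^2$, and $|\nabla V|\le C|x|$.

**Lemma A.1.** *The map $k_0$ is globally Lipschitz. For small $r_0$, there is $L$ such that $k$ and $g$ are well defined and $L$-Lipschitz on $|x|\le r_0$, and $|J|\le L$ on $\mathcal J$. Given $\varepsilon>0$, the inequality*
$$|g(x)-g(y)-G(x-y)|\le\varepsilon|x-y|$$
*holds in each of the following situations, for all sufficiently small $r>0$.*

*(a) $|x|,|y|\le r$, and $G$ is a suitable element of the closed convex hull of $\mathcal J$, depending on $x$ and $y$.*

*(b) $\xi\in\mathcal D$ is fixed, $G=J(\xi)$, $0<s\le r$, and $x,y$ lie within $2rs$ of $s\xi$.*

*Proof.* By Assumption 3.1, $N\xi\neq0$ on the compact set $\mathcal K=\{|\xi|=1,\ \xi^\top F\xi\ge0\}$. Put
$$q=-ab/|b|^2,\qquad q_0(\xi)=-(\xi^\top F\xi)N\xi/|N\xi|^2 .$$
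As $s\to0$, Taylor's theorem gives $s^{-2}a(s\xi)\to\xi^\top F\xi$ and $s^{-1}b(s\xi)\to N\xi$, in $C^1$ on compact sets. Hence $s^{-1}q(s\xi)\to q_0(\xi)$ in $C^1$ on compact subsets of $\{N\xi\ne0\}$.

If $x\to0$ with $x\neq0$ and $a(x)\ge0$, then $x/|x|$ approaches $\mathcal K$. At such points near the origin we therefore have $b(x)\ne0$, $|q(x)|\le C|x|$, and $Dq(x)=Dq_0(\xi)+o(1)$ for some $\xi\in\mathcal K$.

For $\xi\in\mathcal K$, the matrix $A+B_0Dq_0(\xi)$ lies in the closure of $\mathcal J$. Indeed, if $F$ has a positive eigenvalue, then $\xi$ is a limit of points where the quadratic form is positive. Otherwise $F\xi=0$, so $Dq_0(\xi)=0$, and $A\in\mathcal J$.

Thus $k$ is locally Lipschitz on a punctured ball and continuous at the origin. Along a segment, its derivative is almost everywhere that of $q$ where $a>0$, and zero elsewhere. We also have $Df=A+o(1)$, $B=B_0+o(1)$ and $k=o(1)$. Integrating along segments gives the Lipschitz bounds and (a). The same argument applies to $k_0$, and homogeneity makes the bound global.

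In (b), when $r$ is small, $a$ has the sign of $\xi^\top F\xi$ on the whole ball about $s\xi$. So $k$ equals either $0$ or $q$ on that ball, and the $C^1$ convergence gives the claim. ∎

*Proof of Lemma 3.1.* If $\mathcal S$ is bounded, then $\chi\le0$. Suppose it is unbounded. Then $F$ has a positive eigenvalue, since otherwise $\mathcal J=\{A\}$ with $A$ Hurwitz.

The subspace $\mathcal V=\{v:\sup_{\Phi\in\mathcal S}|\Phi v|<\infty\}$ is proper. It is invariant under each $e^{tJ}$ with $t\ge0$, hence under each $J\in\mathcal J$. It is therefore invariant under $A$ and under each $B_0Dk_0(\xi)$. By controllability, $\{y:B_0y\in\mathcal V\}$ is a proper subspace of $\mathbb R^m$. Choose a unit vector $u$ orthogonal to it, and put $\varphi=u^\top k_0$.

Suppose $0\ne v\in\mathcal V$. Then $D\varphi(\xi)v=0$ on $\mathcal D$. Since $\varphi$ is Lipschitz, it follows that $\varphi(\xi+tv)=\varphi(\xi)$ for all $\xi$ and $t$.

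The set where $\varphi\neq0$ is $\{\xi^\top F\xi>0,\ u^\top N\xi\ne0\}$, whose closure is $\{\xi^\top F\xi\ge0\}$. This closure and its complement are both nonempty, and both are invariant under translation by $tv$. Letting $t\to\pm\infty$ in
$$(\xi+tv)^\top F(\xi+tv)=\xi^\top F\xi+2t\,\xi^\top Fv+t^2v^\top Fv$$
gives first $v^\top Fv=0$ and then $Fv=0$. Assumption 3.1 now implies $Nv\ne0$. Consequently, for every $\xi$,
$$|\varphi(\xi)|=|\varphi(\xi+tv)|\le\frac{|\xi^\top F\xi|}{|N\xi+tNv|}\longrightarrow0 ,$$
which contradicts $\varphi\not\equiv0$.

Hence $\mathcal V=\{0\}$. The open sets $\{v:|\Phi v|>8|v|\}$ thus cover the unit sphere, and a finite subcover gives $\mathcal P$. Iteration gives $\chi\ge(\log8)/\max_{\mathcal P}\tau(\Phi)>0$. The last assertion follows from $A\in\mathcal J$. ∎

Fix a matrix $K$ such that $A_K=A+B_0K$ is Hurwitz. A *loop* is a smooth pair $(z,v)$ on an interval $[0,\tau]$ such that
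$$\dot z=A_Kz+B_0v,\qquad z(0)=z(\tau)=0,$$
and $v=0$ near both endpoints.

**Lemma A.2.** *Suppose $\chi>0$. There are $r,\bar s\in(0,1)$ and a finite set of loops such that every $e_0\in\mathbb R^n$ is amplified by one of them, in the following sense. Let $0<s\le\bar s$, and let $p^0,p^1$ be absolutely continuous curves that stay within $rs$ of $sz(t)$ on $[0,\tau]$. Then both curves lie in $|x|<r_0$. If $e=p^1-p^0$ satisfies $e(0)=e_0$ and $\dot e=g(p^1)-g(p^0)+d$, then*
$$|e(\tau)|\ge6|e_0|-C\int_0^\tau|d| .$$

*Proof.* Each $\Phi\in\mathcal P$ is the transition matrix of $\dot e=J(\xi(t))e$ on $[0,\tau]$, for a step function $\xi(t)\in\mathcal D$. Choose $\varepsilon>0$ such that $e^{2L\tau}(\tau+2L)\varepsilon\le2$ for all the durations involved. Choose $r$ as in Lemma A.1(b) for the finitely many values of these step functions.

For each $\Phi$ we build a loop with $|z(t)-\xi(t)|\le r$ outside a set of measure $\varepsilon$. Partition $[0,\tau]$ into finitely many intervals on each of which $\xi(t)$ is a constant $\xi_i$. Make them so short that $|e^{A_Kt}\xi_i-\xi_i|\le r$ for $t$ up to their length. At the start of each interval steer $z$ to $\xi_i$, and then set $v=0$. At the end of the last interval steer $z$ to zero. By controllability, each maneuver can be made in arbitrarily short time with a smooth compactly supported input. We make their total duration at most $\varepsilon$.

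Choose $\bar s\le r$ such that $\bar s(\sup|z|+r)<r_0$ for all these loops. Given $e_0$, take the loop of a $\Phi\in\mathcal P$ with $|\Phi e_0|\ge8|e_0|$. Then
$$|\dot e-J(\xi(t))e|\le\gamma(t)|e|+|d|,$$
where $\gamma=2L$ during the maneuvers and $\gamma=\varepsilon$ otherwise. Thus $\int\gamma\le(\tau+2L)\varepsilon$. Gronwall's inequality gives $|e|\le e^{L\tau}(|e_0|+\int|d|)$. By variation of constants,
$$|e(\tau)-\Phi e_0|\le e^{L\tau}\int_0^\tau(\gamma|e|+|d|)\le2|e_0|+C\int_0^\tau|d| .\qquad∎$$

For the estimator, put $W=(\Gamma\tilde x^\top P\tilde x+|\tilde\sigma|^2)^{1/2}$. The first part of the next lemma follows the usual argument, as in [1, Lemma A.7].

**Lemma A.3.** *Suppose that on $[0,t]$ we have $|x|\le r_0$, and that $\sigma$ is Lipschitz with $|\sigma|\le\Delta_h$. Then*
$$W(t)\le W(0)+\int_0^t|\dot\sigma|,\qquad|\tilde\eta(t)|\le\frac{C\omega}{\sqrt\Gamma}\sup_{[0,t]}W. \tag{A.1}$$
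*If $h$ is admissible, then $W\le C$. If two such closed loops, labeled $0$ and $1$, have $\sigma^0(0)=\sigma^1(0)$ and inactive projections, then*
$$|\tilde\eta^1(t)-\tilde\eta^0(t)|\le\frac{C\omega}{\sqrt\Gamma}\int_0^t|\dot\sigma^1-\dot\sigma^0|+C\sqrt\Gamma\int_0^tW^0\,|x^1-x^0|. \tag{A.2}$$

*Proof.* By (7) and (8),
$$\tfrac{d}{dt}W^2\le-\Gamma\tilde x^\top Q\tilde x+2|\tilde\sigma||\dot\sigma| ,$$
which gives the first inequality. Since $\hat\sigma$ is bounded, $|\tilde\sigma|\le C$ and $|\dot x|\le C$. For admissible $h$ this yields $|\dot\sigma|\le C$. Hence $\frac d{dt}W^2\le-cW^2+C$, and $W\le C$.

Next,
$$\tilde\sigma=\tfrac d{dt}(B^\dagger\tilde x)-\big(\tfrac d{dt}B^\dagger+B^\dagger A_m\big)\tilde x .$$
On signals vanishing at $t=0$, the operators $\mathcal C$ and $\mathcal C\frac d{dt}$ have supremum-norm gains at most $1$ and $2\omega$. Therefore $|\tilde\eta|\le C\omega\sup|\tilde x|$, which completes (A.1).

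With inactive projection, $Z=(\sqrt\Gamma\tilde x,\tilde\sigma)$ satisfies
$$\dot Z=\mathcal A(x)Z-(0,\dot\sigma),\qquad\mathcal A(x)=\begin{bmatrix}A_m&\sqrt\Gamma B(x)\\-\sqrt\Gamma B(x)^\top P&0\end{bmatrix}.$$
The unforced equation does not increase the norm $W$. Write $Z^1-Z^0$ as the sum of two solutions of the linear equation with matrix $\mathcal A(x^1)$, both starting from zero.

The first solution is forced by $-(0,\dot\sigma^1-\dot\sigma^0)$. The proof of (A.1) applies to it and gives the first term of (A.2). The second is forced by $(\mathcal A(x^1)-\mathcal A(x^0))Z^0$, so its norm is at most $C\sqrt\Gamma\int W^0|x^1-x^0|$. Since $\mathcal C$ has gain one, this gives the second term. ∎

## B Main Results

*Proof of Lemma 5.1.* While $|x|\le r_0$, we have $\dot w=-\omega w+\dot\sigma$ with $|\dot\sigma|\le C$. Together with Lemma A.3, this gives
$$|w(t)|\le\Delta_he^{-\omega t}+C/\omega,\qquad|\tilde\eta|\le C\omega/\sqrt\Gamma\le C/\omega. \tag{B.1}$$
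By (4) and (9), the upper right derivative of $\sqrt V$ satisfies
$$D^+\sqrt V\le-\lambda\sqrt V+C|w-\tilde\eta|. \tag{B.2}$$
Hence $|x|\le C/\omega$. For large $\omega$ this is less than $r_0$, so the estimates hold for all time. The same argument with $\tilde\eta=0$ applies to $x_r$ and $w_r$. ∎

*Proof of Lemma 5.2.* Choose $\chi<\beta_1<\beta_2<\beta$, and define the norm
$$|v|_*=\sup_{\Phi\in\mathcal S}e^{-\beta_1\tau(\Phi)}|\Phi v| .$$
Then $|e^{tJ}v|_*\le e^{\beta_1t}|v|_*$ for $J\in\mathcal J$ and $t\ge0$. The associated logarithmic norm is thus at most $\beta_1$ on $\mathcal J$, and by convexity on its closed convex hull.

Let $\delta=x-x_r$, and let $\dot y=-\omega y+\sigma-\sigma_r$ with $y(0)=0$. Then $w-w_r=\dot y$, so $\hat\delta=\delta-B(x)y$ satisfies
$$\dot{\hat\delta}=g(x)-g(x_r)+\big(B(x)-B(x_r)\big)w_r-\big(\tfrac d{dt}B(x)\big)y-B(x)\tilde\eta .$$
For large $\omega$, Lemmas 5.1 and A.1(a) give
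$$D^+|\hat\delta|_*\le\beta_2|\hat\delta|_*+C_\beta\big(|y|+|w_r||\delta|+|\tilde\eta|\big).$$

Fix a finite $T$ and put $E=\sup_{t\le T}e^{-\beta t}|\delta(t)|$. Since $\beta\ge0$, we have $|y(t)|\le\Delta_{h_x}Ee^{\beta t}/\omega$. Integrating, and using (B.1) for $w_r$ and $\tilde\eta$, gives
$$E\le C_\beta E/\omega+C_\beta\,\omega/\sqrt\Gamma .$$
The claim follows for $\omega\ge2C_\beta$. ∎

*Proof of Lemma 5.3.* We construct two uncertainties that have the same reference trajectory and different closed-loop trajectories. We then amplify the difference between the two closed loops, which forces one of them away from the reference.

Fix $\omega\geq1$. The symbol $o(\cdot)$ refers to $\Gamma\to\infty$. Put
$$\nu=\Gamma^{-7},\qquad\kappa=\Gamma^{-8},\qquad s_1=\Gamma^{-5}.$$
Each estimate below is derived up to the first time that a plant state reaches norm $r_0$, or an uncertainty or its estimate reaches norm $\Delta_h$. The estimates show that no such time occurs. In particular, the projection stays inactive.

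Whenever $w=w_r$, the gap $\delta=x-x_r$ satisfies
$$\dot\delta=g(x)-g(x_r)+\big(B(x)-B(x_r)\big)w_r-B(x)\tilde\eta. \tag{B.3}$$

Since $(A,B_0)$ is controllable and $m<n$, the range of $B_0$ is not $A$-invariant. So there are a unit vector $u\in\mathbb R^m$ and a vector $\ell$ with
$$\ell^\top B_0=0,\qquad\ell^\top AB_0u=1 .$$
Let $t_1=2t_0$, where $t_0\le1/2$ is a small constant, independent of $\omega$ and $\Gamma$, fixed in Steps 1 and 2.

**Step 1: a first separation.** On $[0,t_1]$, solve the closed-loop equations with $\hat\sigma(t)-\nu tu$ substituted for $h$. Call the resulting time signal $\sigma^0(t)$, and label this trajectory by $0$. It is the closed-loop trajectory for $h=\sigma^0(t)$, and it has $\tilde\sigma^0=\nu tu$. From (7), $|\tilde x^0|\le C\nu$, and hence
$$|\hat\sigma^0|,\ |\sigma^0|,\ |\dot\sigma^0|,\ |w_r|,\ |x^0|,\ |x_r|,\ |\dot x_r|\le C\Gamma\nu. \tag{B.4}$$

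Moreover, $\tilde\eta^0=\nu\phi(t)u$ with $\phi(t)=\int_0^t(1-e^{-\omega\tau})\,d\tau\geq0$. Put $I(t)=\nu\int_0^t\phi$. Gronwall's inequality in (B.3) gives $|\delta^0(t)|\le CI(t)$. Integrating (B.3) then gives
$$|\delta^0(t)+I(t)B_0u|\le C(t+\Gamma\nu)I(t).$$
Take $t_0$ small and $\Gamma$ large. Since $\phi$ increases with $\omega$, there is $c_1>0$ such that
$$c_1\nu\le|\delta^0(t)|\le C\nu\qquad\text{on }[t_0,t_1]. \tag{B.5}$$

**Step 2: a second closed loop with the same reference.** Fix a smooth nonzero function $\psi\ge0$ with compact support in $(t_0,t_1)$. Put
$$y=\kappa\psi u,\qquad\sigma^1=\sigma^0+\dot y+\omega y .$$
Label by $1$ the closed loop driven by $\sigma^1$. By (9), $w^1=w_r+\dot y$. The difference $e=x^1-x^0$ vanishes on $[0,t_0]$ and satisfies
$$\dot e=g(x^1)-g(x^0)+\big(B(x^1)-B(x^0)\big)(w_r-\tilde\eta^0)+B(x^1)\big(\dot y-\tilde\eta^1+\tilde\eta^0\big). \tag{B.6}$$

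On $[0,t_1]$ we have $W^0\le C\Gamma\nu$ and $\int|\dot\sigma^1-\dot\sigma^0|\le C_\omega\kappa$. By (A.2) and Gronwall's inequality, $|e|\le C_\omega\kappa$ and $\tilde\eta^1-\tilde\eta^0=o(\kappa)$. Both states are $o(1)$, so (B.6) becomes
$$\dot e=Ae+B_0\big(k(x^1)-k(x^0)+\dot y\big)+o(\kappa).$$
Put $Y=\kappa\int\psi$. Gronwall's inequality applied to $e-B_0y$ gives $|e-B_0y|\le CY+o(\kappa)$, with $C$ independent of $t_0$ and $\psi$. Multiplying the equation by $\ell^\top$ and integrating gives
$$|\ell^\top e(t_1)-Y|\le Ct_0Y+o(\kappa).$$
For small $t_0$ and large $\Gamma$, we conclude that
$$|e(t_1)|\ge c\kappa,\qquad\sup_{[0,t_1]}|e|\le C_\omega\kappa. \tag{B.7}$$

Let $\vartheta:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ on $|v|\le c_1/4$ and to $1$ on $|v|\ge c_1/2$. Define
$$h^0(t,x)=\sigma^0(t),\qquad h^1(t,x)=\sigma^0(t)+\big(\dot y(t)+\omega y(t)\big)\,\vartheta\Big(\frac{x-x_r(t)}\nu\Big). \tag{B.8}$$
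The cutoff is zero along $x_r$. By (B.5), (B.7) and $\kappa=o(\nu)$, it is one along $x^1$ on $[t_0,t_1]$. Thus $h^0$ and $h^1$ have closed-loop trajectories $x^0$ and $x^1$, and the same reference trajectory $x_r$. The added term in $h^1$ and its first derivatives are uniformly $o(1)$, and the term vanishes for $t\ge t_1$.

**Step 3: driving the reference along loops.** We continue $\sigma^0$ over successive intervals $[t_j,t_{j+1}]$, $j\geq1$. At $t_j$ we select a loop $(z_j,v_j)$ from Lemma A.2, shifted to start at $t_j$, and an amplitude $s_j$. The selections are made in Steps 4 and 5. On every interval that is used, they satisfy
$$s_j\le c_0/\omega,\qquad s_j\ge2s_{j-1}\quad(j\geq 2), \tag{B.9}$$
where $c_0\le\bar s$ is a small constant. The constants $C$ below do not depend on $c_0$. Let $\bar\tau$ be the longest loop duration.

On $[t_j,t_{j+1}]$, prescribe
$$w_r=Kx_r-k(x_r)+s_jv_j+w_*e^{-(t-t_1)},\qquad\sigma^0=w_r+\omega\int_0^tw_r .$$
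The constant $w_*$ is chosen to make $w_r$ continuous at $t_1$. By (B.4), $|w_*|$ and $|x_r(t_1)|$ are at most $Cs_1/\Gamma$.

The error $\epsilon_r=x_r-s_jz_j$ is continuous across the junctions. While $|\epsilon_r|\le s_j$, it satisfies
$$\dot\epsilon_r=A_K\epsilon_r+O(s_j^2+s_1/\Gamma).$$
The matrix $A_K$ is Hurwitz and the amplitudes increase. For small $c_0$ and large $\Gamma$, it follows that
$$|x_r-s_jz_j|\le C(s_j^2+s_1/\Gamma)\le rs_j/2. \tag{B.10}$$
Hence $|w_r|$ and $|\dot x_r|$ are at most $Cs_j$. Since $k$ is Lipschitz, so is $|\dot w_r|$, almost everywhere.

Summing the geometric series of amplitudes and using (A.1), we obtain for both closed loops on $[t_j,t_{j+1}]$
$$|\dot\sigma|,\ \int_0^t|\dot\sigma|,\ |\sigma|,\ W,\ |\hat\sigma|\le C\omega s_j,\qquad|\tilde\eta|\le C\omega^2s_j/\sqrt\Gamma. \tag{B.11}$$
For small $c_0$ this gives $|\sigma|,|\hat\sigma|\le\Delta_h/2$ and $|\dot\sigma|\le\Delta_{h_t}/2$.

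For $t\ge t_1$ both closed loops have $w=w_r$. Thus (B.3) reads
$$\dot\delta=g(x)-g(x_r)+d,\qquad|d|\le Cs_j|\delta|+C\omega^2s_j/\sqrt\Gamma. \tag{B.12}$$
Put $\theta=re^{-(L+1)\bar\tau}/4$. For small $c_0$ and large $\Gamma$, Gronwall's inequality gives
$$|\delta(t_j)|\le\theta s_j\quad\Longrightarrow\quad|\delta|\le rs_j/2\ \text{ on }[t_j,t_{j+1}]. \tag{B.13}$$
By (B.10), that closed loop then stays within $rs_j$ of $s_jz_j$, as Lemma A.2 requires.

**Step 4: one of the two closed loops separates.** Let $j_*$ be the first index such that
$$\max\big(|\delta^0(t_j)|,|\delta^1(t_j)|\big)\ge\theta\,2^{j-1}s_1 .$$
Until it occurs, take $s_j=2^{j-1}s_1$ and select a loop that amplifies $e(t_j)$. By (B.5) and (B.7), $j_*\ge2$. We claim that $j_*\le n_\Gamma+1$, where $n_\Gamma=\lceil4\log_2\Gamma\rceil$.

Consider $j<j_*$ with $j\le n_\Gamma$. Then $s_j\le1/\Gamma$, so (B.9) holds, and $t_{j+1}\le C\log\Gamma$. By (B.11), $\sqrt\Gamma\,W^0\le C\omega/\sqrt\Gamma$. Combining (A.2), (B.6) and (B.7), we get on $[t_j,t_{j+1}]$
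$$\dot e=g(x^1)-g(x^0)+d_e,\qquad|d_e(t)|\le\varepsilon_\Gamma\sup_{[0,t]}|e|,\qquad\varepsilon_\Gamma=C_\omega\frac{\log\Gamma}{\sqrt\Gamma}.$$

By (B.7), we can choose $R\ge2e^{L\bar\tau}$, independent of $\Gamma$, such that
$$\sup_{[0,t_j]}|e|\le R|e(t_j)| \tag{B.14}$$
holds for $j=1$. Suppose it holds for $j$, and let $E=\sup_{[0,t_{j+1}]}|e|$. Gronwall's inequality gives
$$E\le\max\Big\{R|e(t_j)|,\ e^{L\bar\tau}\big(|e(t_j)|+\bar\tau\varepsilon_\Gamma E\big)\Big\},$$
so $E\le R|e(t_j)|$ for large $\Gamma$. By (B.13) and Lemma A.2,
$$|e(t_{j+1})|\ge(6-CR\varepsilon_\Gamma)|e(t_j)|\ge4|e(t_j)| .$$
In particular, (B.14) holds for $j+1$.

If the claim failed, then at $j=n_\Gamma+1$ we would have
$$2\theta>\frac{|e(t_j)|}{2^{n_\Gamma}s_1}\ge\frac{c\,4^{n_\Gamma}\kappa}{2^{n_\Gamma}s_1}\ge c\,\Gamma .$$
This is false for large $\Gamma$, which proves the claim.

**Step 5: growth to order $1/\omega$.** Keep a closed loop that attains the maximum at $j_*$, together with its uncertainty from (B.8). For $j\ge j_*$, set $s_j=|\delta(t_j)|/\theta$. Then $s_{j_*}\ge2s_{j_*-1}$.

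If $s_j\le c_0/\omega$, select a loop that amplifies $\delta(t_j)$. Apply Lemma A.2 to the pair $(x_r,x)$. By (B.12) and (B.13),
$$|\delta(t_{j+1})|\ge6\theta s_j-Cs_j^2-C\omega^2s_j/\sqrt\Gamma\ge2\theta s_j ,$$
provided $c_0$ is small and $\Gamma$ is large. So the amplitudes keep at least doubling, as (B.9) requires.

Stop at the first $j$ with $s_j>c_0/\omega$, and put $T=t_j$. Then $|\delta(T)|>\theta c_0/\omega$. Since $s_1=\Gamma^{-5}$, at most $5\log_2\Gamma+1$ loops have been used. Hence $T\le C\log\Gamma$.

**Step 6: smoothing.** Extend $\sigma^0$ by zero for $t<0$. After $T$, bring it linearly to zero at speed $\Delta_{h_t}/2$. Convolve it with a narrow smooth probability density with compact support in $(0,\infty)$, leaving the added term in (B.8) unchanged. The resulting uncertainty is continuously differentiable, satisfies (2), and has compact time support in $(0,\infty)$. By continuous dependence on $[0,T]$, the strict inequalities $|\delta(T)|>\theta c_0/\omega$ and $|\hat\sigma|<\Delta_h$ persist if the density is narrow enough. ∎

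*Proof of Theorem 5.1.* Statement (i) is Lemma 5.2 with $\beta=0$.

In (ii), the two-sided bound follows from Lemmas 5.1 and 5.3. For the other bound, apply Lemma 5.2 with $\beta=\chi+1$. If $T\le(\log\Gamma)/(8\beta)$, then $\mathcal G\le C\omega\Gamma^{-3/8}\le\Gamma^{-1/4}$ for large $\Gamma$.

For (iii), Lemma 5.3 gives for each tuning in $\Pi$ an uncertainty of finite duration, which we call a block. By continuous dependence, the block still produces a gap larger than $c/\omega$ for all tunings in a neighborhood of the given one, and for all sufficiently small initial states of the two plants, the estimator and the two filters. By the Lindelöf property, countably many of these neighborhoods cover $\Pi$. Concatenate the corresponding blocks so that each appears infinitely often, separated by pauses with $h=0$ whose lengths tend to infinity. The result is admissible.

Fix a tuning in $\Pi$. By Lemmas 5.1 and A.3, all states stay bounded. During a pause, $\tilde\sigma=\hat\sigma$, and (7) and (8) give
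$$\tfrac d{dt}W^2\le-\Gamma\tilde x^\top Q\tilde x,\qquad\tfrac d{dt}\big(\hat\sigma^\top B^\dagger(x)\tilde x\big)\ge\tfrac12|\hat\sigma|^2-C\Gamma|\tilde x|^2 .$$
For a small $\varepsilon>0$, the function $U=W^2-\varepsilon\hat\sigma^\top B^\dagger\tilde x$ is comparable to $W^2$ and satisfies $\dot U\le-cU$. So the estimator and both filter states decay exponentially during a pause. By (B.2), so do $x$ and $x_r$. The constants are the same for all pauses.

The states at the beginning of successive blocks therefore tend to zero. Every sufficiently late copy of a block whose neighborhood contains the fixed tuning produces a gap larger than $c/\omega$. This proves (iii). The final assertion of the theorem follows from Lemma 3.1. ∎
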